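# A Short Convergence Proof for Non-I.I.D. SplitFed Learning without a Client-Drift Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract:** SplitFed Learning (SFL) divides a model between parallel clients and a server, which may update its part only once every $l$ rounds. Talebi bounded the convergence rate of such an algorithm for non-convex losses and non-i.i.d. data. That proof, like the standard ones for heterogeneous federated averaging, depends on solving an inequality for the drift of the local models. We show that this step can be omitted. Each stochastic gradient is written as a recentred gradient plus a mean-zero error, and the drift then cancels against a negative term already present in the descent inequality. The proof of the main theorem takes five displayed formulas. It gives a smaller bound and permits learning rates up to $1/(3lLK)$ in place of $1/(lLK2^{1.15l+1.85})$. The same calculation covers partial participation and the server-side model.

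**Keywords:** SplitFed Learning; Convergence Theory; Federated Learning; Client Drift; Non-Convex Optimization

## 1. Introduction

In Federated Learning (FL) [2], $m$ clients with private data distributions $D_i$ cooperate to solve

$$\min_{\mathbf x}\ F(\mathbf x)=\frac1m\sum_{i=0}^{m-1}F_i(\mathbf x),\qquad F_i(\mathbf x)=\mathbb E_{\xi\sim D_i}[F_i(\mathbf x;\xi)]. \tag{1}$$

SFL [3] reduces the clients' workload by moving the last layers of the model to a server. In the CSE-FSL algorithm of Mu and Shen [4], auxiliary networks let the clients train without waiting for that server. Talebi [1] analysed this algorithm for non-i.i.d. data, with $K$ local steps per round and one server update every $l$ rounds. The main theorem, [1, Theorem 1], bounds the client-side gradient at the rounds divisible by $l$.

The difficulty is that gradients are evaluated at local models that have drifted away from the common starting point $\mathbf x$. The proof in [1] unrolls one recursion over local steps to bound this drift. It unrolls a second over rounds, at a cost exponential in $l$.

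Our contribution is a proof that needs neither recursion. We measure the drift by the size of the recentred gradients

$$\nabla F(\mathbf x)+\nabla F_i(\mathbf y)-\nabla F_i(\mathbf x),$$

where $\mathbf y$ is a local model. Their mean square occurs with a negative sign in the descent inequality, so it never has to be estimated. The algorithm is unchanged, and no lemma from earlier work is used.

## 2. Related work

1. **SplitFed learning**

   The reference [4] treats i.i.d. data with bounded gradients and full participation. The reference [5] analyses SFL on heterogeneous data. The setting and the target inequalities here are those of [1], whose main theorem is proved in its equations (A2)–(A21).

2. **Client drift in FL**

   The analyses of heterogeneous federated averaging known to us that avoid bounded gradients combine a descent inequality with a separate drift lemma. The reference [6] obtains that lemma by unrolling a recursion, and [7] and [1] reuse it. A shorter route, taken in [8,9], bounds the summed drift in terms of itself and solves the resulting inequality. The recent analysis [10], under weaker assumptions, also has a drift lemma.

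   These arguments treat one round at a time. Restricting their averaged bounds to every $l$-th round loses a factor $l$, so they do not directly give the theorem of [1]. Wang and Ji [11] treat several rounds as one step, as we do. They allow more general participation and solve two nested recurrences.

3. **Origins of the argument**

   The closest proof is that of Zhou and Cong [12] for identically distributed clients. It keeps the negative term from the polarization identity and uses it to absorb the drift. The same device appears for asynchronous SGD in [13]. The recentred gradient is the search direction of SVRG [14] and, with exact control variates, of SCAFFOLD [15]. The individual terms of our decomposition also occur in the drift lemma of [6].

   What we add is the grouping of these terms, which makes the absorption argument work for the uncorrected algorithm on non-i.i.d. data, across several aggregations. We have not seen it used in this way before.

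## 3. SplitFed Learning Scenario

Write $[T]=\{0,\dots,T-1\}$. The client-side model $\mathbf x_C$ has losses $F_i^c$, and the server-side model $\mathbf x_S$ has losses $F_i^s$. Their averages over $i\in[m]$ are $F^c$ and $F^s$. As in [1], each loss is a fixed function of its own model. The auxiliary network, the activations and the server's backward signal enter through the stochastic gradients. Remark A1 treats the auxiliary parameters explicitly.

Round $t$ uses a list $S_t$ of $n$ clients. Under *full participation*, $n=m$ and every client is listed once. Under *partial participation*, the entries are drawn uniformly with replacement, independently of the past. Every gradient evaluation uses a fresh sample.

**Algorithm 1** (the updates of CSE-FSL analysed in [1, (A3), (A24), (A38)]). Start from $\bar{\mathbf x}_C^0$ and $\mathbf x_S^0$. In round $t=0,1,\dots$:

1. Form the list $S_t$.
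2. If $t>0$ and $l$ divides $t$, the server makes one pass through $S_t$, setting $\mathbf x_S\leftarrow\mathbf x_S-\mu\nabla F_i^s(\mathbf x_S;\xi)$ for each entry $i$. The result is $\mathbf x_S^t$.
3. Each entry $i$ starts at $\mathbf y=\bar{\mathbf x}_C^t$ and takes $K$ steps $\mathbf y\leftarrow\mathbf y-\mu_L\nabla F_i^c(\mathbf y;\xi)$.
4. The average of the $n$ resulting models is $\bar{\mathbf x}_C^{t+1}$.

## 4. Convergence rate analysis

The following assumptions apply to both $F_i=F_i^c$ and $F_i=F_i^s$.

**Assumption 1.** *(Smoothness) Each $\nabla F_i$ is $L$-Lipschitz.*

**Assumption 2.** *(Unbiasedness) Given everything drawn before it, each stochastic gradient $\nabla F_i(\mathbf y;\xi)$ has mean $\nabla F_i(\mathbf y)$. Parallel draws are ordered by their position in $S_t$.*

**Assumption 3.** *(Bounded variances) Under the same conditioning, $\mathbb E\|\nabla F_i(\mathbf y;\xi)-\nabla F_i(\mathbf y)\|^2\le\sigma_L^2$. Also, $\frac1m\sum_i\|\nabla F_i(\mathbf x)-\nabla F(\mathbf x)\|^2\le\sigma_G^2$ for all $\mathbf x$.*

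Put $\sigma^2=\sigma_L^2+\sigma_G^2$ and

$$\Delta_C=F^c(\bar{\mathbf x}_C^0)-\inf F^c,\qquad \Delta_S=F^s(\mathbf x_S^0)-\inf F^s,$$

which we take to be finite. In two places we follow what the proofs of [1] use: smoothness holds for each client, and the reference value in $\Delta_C,\Delta_S$ is a lower bound for the loss. Appendix A.3 shows that the main theorem is false under the literal printed alternatives.

Let $\mathcal T=\{t\in[T]:t\equiv0\bmod l\}$. We bound

$$\mathcal G_C=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\mathbb E\|\nabla F^c(\bar{\mathbf x}_C^t)\|^2,\qquad \mathcal G_S=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\mathbb E\|\nabla F^s(\mathbf x_S^t)\|^2 .$$

Each average is at least the corresponding minimum over $\mathcal T$, and hence at least the minimum over $[T]$.

### 4.1. Client-Side Model Convergence

**Theorem 1.** *Under Assumptions 1–3, with full or partial participation, if $0<\mu_L\le\frac1{3lLK}$, then*

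$$\mathcal G_C\le\frac{2\Delta_C}{\mu_LKT}+3lLK\mu_L\,(\sigma_L^2+\sigma_G^2). \tag{2}$$

In particular, $\mu_L=c/(lLK\sqrt T)$ with $0<c\le1/3$ gives $\mathcal G_C\le(2lL\Delta_C/c+3c\sigma^2)/\sqrt T$. The choice in [1, Corollaries 1 and 2] is $c=2^{-1.15l-1.85}$. Taking $c=1/3$ gives the rate $\mathcal O(l/\sqrt T)$ with a constant independent of $l$.

The following constants are needed only for comparison with [1]. They are those of that paper, rewritten with $b=LK\mu_L$:

$$\begin{gathered}
\kappa=1+\tfrac{30b^2}{K},\qquad V=\big(1+\tfrac{5b^2}{K}\big)\sigma_L^2+(1+30b^2)\sigma_G^2,\qquad \Psi=5b^2\big(\tfrac{\sigma_L^2}{K}+6\sigma_G^2\big),\\
A=2+8\kappa b^2,\qquad \lambda_1=8b^2V\sum_{j=0}^{l-1}\frac{A^j-1}{A-1},\qquad \lambda_2=\frac{A^l-1}{A-1},\\
\Gamma=4\kappa\big(b+(l-1)b^2\big)+30b^2,\qquad \Gamma'=4\kappa lb^2+90b^3+\tfrac{3b}{l}+30b^2 .
\end{gathered}$$

**Corollary 1** (Theorem 1 of [1]). *Under Assumptions 1–3, if $0<\mu_L\le1/(lLK2^{1.15l+1.85})$ and $\Gamma\lambda_2<1$, then*

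$$\mathcal G_C\le\frac1{1-\Gamma\lambda_2}\left[\frac{2\Delta_C}{\mu_LKT}+\Psi+4l\big(b+(l-1)b^2\big)V+\Gamma\lambda_1\right]. \tag{3}$$

The condition $\Gamma\lambda_2<1$ is also used in [1]. Without it, the right side of (3) is undefined or nonpositive. Theorem 1 does not need it.

A finer estimate of the noise shows the effect of the number of clients.

**Theorem 2.** *Let $\theta=0$ for full participation and $\theta=1$ for partial participation. Under the hypotheses of Theorem 1,*

$$\mathcal G_C\le\frac{2\Delta_C}{\mu_LKT}+\frac bn\Big(\frac{\sigma_L^2}K+\theta\sigma_G^2\Big)+5lb^2\Big(\frac{\sigma_L^2}K+\sigma_G^2\Big). \tag{4}$$

**Corollary 2** (Theorem 2 of [1]). *Under Assumptions 1–3, if $0<\mu_L\le1/(lLK2^{1.15l+1.85})$, then*

$$\mathcal G_C\le\frac{2\Delta_C}{\mu_LKT}+\frac{b\sigma_L^2}{nK}+3b\sigma_G^2+(1+3b)\Psi+4l^2b^2V+\frac{\Gamma'\lambda_1}{1-\Gamma'\lambda_2}. \tag{5}$$

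*For $l=1$ we have $\lambda_1=0$, and the last term is read as zero.*

### 4.2. Server-Side Model Convergence

**Theorem 3.** *Under Assumptions 1–3, with full or partial participation, if $0<\mu\le\frac1{6Ln}$, then*

$$\mathcal G_S\le\frac1{1-3Ln\mu}\left(\frac{l\Delta_S}{\mu nT}+2Ln\mu\,\sigma^2\right). \tag{6}$$

**Corollary 3.** *If in addition $n\ge2$ and $\mu\le\frac1{8Ln^2}$, then*

$$\mathcal G_S\le\frac{2l\Delta_S}{\mu(2n-3)T}+\frac{L\mu n^2}{2n-3}\big(4\sigma_L^2+4\sigma_G^2\big). \tag{7}$$

For $n=m$, this is [1, Theorem A3] with the constants $9.2$ and $13.2$ lowered to $4$. For partial participation, it is a corrected form of [1, Theorem 4]. The two server-side statements printed in the main text of [1] do not hold as written (Appendix A.3).

## 5. Discussion and Conclusions

The client-side and server-side bounds all follow from one descent inequality, (A4), applied to a whole period of $l$ rounds.

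### 5.1. Summary of Contributions

- **Convergence Analysis**: Theorem 1 uses the quadratic upper bound for smooth functions, polarization, and the triangle and Cauchy–Schwarz inequalities. No recursion is unrolled, no self-bounding inequality is solved, and no variance of a sum over steps or clients is computed.
- **Key Results**:
  - *Client-Side Model*: Both theorems of [1] follow, with smaller bounds and without the exponential restriction on $\mu_L$.
  - *Server-Side Model*: The sequential pass is covered by the same calculation and one further estimate.

### 5.2. Implications

The client-side model retains the linear speedup known for FL [7,11]. With full participation, $T\ge9l^2mK$ and $\mu_L=L^{-1}\sqrt{m/(KT)}$, Theorem 2 gives

$$\mathcal G_C\le\frac{2L\Delta_C+\sigma_L^2}{\sqrt{mKT}}+\frac{5lm(\sigma_L^2+K\sigma_G^2)}{T}.$$

The absence of a client-side speedup in [1] therefore comes from the estimates used there.

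Like [1], we assume that each side receives unbiased gradients of a fixed loss. The results do not address a server objective that moves with the client model, or stationarity of the concatenated network.

## Appendix A. Proofs

We use the standard consequence of Assumption 1, obtained by integrating $\nabla F$ along a segment: $F(\mathbf y)\le F(\mathbf x)+\langle\nabla F(\mathbf x),\mathbf y-\mathbf x\rangle+\frac L2\|\mathbf y-\mathbf x\|^2$. All iterates have finite second moments, since the gradients are Lipschitz and the noise has finite variance. We let the algorithm finish its last period, which changes no earlier iterate.

### Appendix A.1. Client-Side Model Convergence

**Proof of Theorem 1.** Fix $t\in\mathcal T$ and condition on the history before round $t$. Put

$$F=F^c,\quad \mathbf x=\bar{\mathbf x}_C^t,\quad \mathbf g=\nabla F(\mathbf x),\quad N=lK,\quad h=\mu_LN,\quad a=Lh\le\tfrac13 .$$

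For random $n$-tuples of vectors, define $\langle\mathbf v,\mathbf v'\rangle_E=\mathbb E\,\frac1n\sum_p\langle\mathbf v_p,\mathbf v'_p\rangle$, with norm $\|\cdot\|_E$. A single vector is identified with a constant tuple. Let $P$ replace every entry of a tuple by the average of its entries. Then $P$ does not increase the norm, and it does not change inner products with constant tuples.

Number the local steps of rounds $t,\dots,t+l-1$ by $s\in[N]$. At step $s$, let $\mathbf y_s$ be the tuple of local models, $f_s$ the tuple of their losses, and $\boldsymbol\epsilon_s$ the gradient noise. Set $\mathbf y_N=\bar{\mathbf x}_C^{t+l}$. Split the stochastic gradients, entry by entry, as

$$\nabla f_s(\mathbf y_s)+\boldsymbol\epsilon_s=\underbrace{\mathbf g+\nabla f_s(\mathbf y_s)-\nabla f_s(\mathbf x)}_{\mathbf u_s}+\underbrace{\nabla f_s(\mathbf x)-\mathbf g+\boldsymbol\epsilon_s}_{\mathbf w_s}. \tag{A1}$$

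The vectors $\nabla F_i(\mathbf x)-\mathbf g$ average to zero over the clients, and $\boldsymbol\epsilon_s$ has mean zero given $f_s$. Assumptions 1–3 therefore give

$$\|\mathbf u_s-\mathbf g\|_E\le L\|\mathbf y_s-\mathbf x\|_E,\qquad \sum_{s<N}\langle\mathbf g,\mathbf w_s\rangle_E=0,\qquad \frac1N\sum_{s<N}\|\mathbf w_s\|_E^2\le\sigma^2. \tag{A2}$$

Let $\rho^2=\frac1N\sum_{s<N}\|\mathbf u_s\|_E^2$. Put $P_{r,s}=P$ if an aggregation occurs between step $r$ and the formation of $\mathbf y_s$, and $P_{r,s}=I$ otherwise. For $0\le s\le N$, the update rule and the triangle and Cauchy–Schwarz inequalities give

$$\mathbf y_s-\mathbf x=-\mu_L\sum_{r<s}P_{r,s}(\mathbf u_r+\mathbf w_r),\qquad\text{so}\qquad \|\mathbf y_s-\mathbf x\|_E\le h(\rho+\sigma). \tag{A3}$$

Apply the quadratic upper bound between $\mathbf x$ and $\mathbf y_N$. By (A2), the $\mathbf w_s$ drop out of the linear term. The identity $2\langle\mathbf g,\mathbf u_s\rangle_E=\|\mathbf g\|^2+\|\mathbf u_s\|_E^2-\|\mathbf u_s-\mathbf g\|_E^2$ then yields

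$$\begin{aligned}
\frac2h\big(\mathbb EF(\mathbf y_N)-F(\mathbf x)\big)
&\le-\frac2N\sum_{s<N}\langle\mathbf g,\mathbf u_s\rangle_E+\frac Lh\|\mathbf y_N-\mathbf x\|_E^2\\
&\le-\|\mathbf g\|^2-\rho^2+L^2\max_{s<N}\|\mathbf y_s-\mathbf x\|_E^2+\frac Lh\|\mathbf y_N-\mathbf x\|_E^2 .
\end{aligned} \tag{A4}$$

By (A3), the last two terms total at most $(a^2+a)(\rho+\sigma)^2\le3a(\rho^2+\sigma^2)$. Hence

$$\frac2h\big(\mathbb EF(\mathbf y_N)-F(\mathbf x)\big)\le-\|\mathbf g\|^2-(1-3a)\rho^2+3a\sigma^2. \tag{A5}$$

Since $a\le1/3$, the term in $\rho$ can be discarded. Take full expectations and average over $t\in\mathcal T$. The left side telescopes, and $h|\mathcal T|\ge\mu_LKT$. This proves (2). ∎

**Proof of Corollary 1.** Theorem 1 applies because $2^{1.15l+1.85}\ge8$. In (3), the prefactor is at least $1$, every term is nonnegative, and $V\ge\sigma^2$. The right side is thus at least $2\Delta_C/(\mu_LKT)+4lb\sigma^2$, which is at least the right side of (2). ∎

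**Proof of Theorem 2.** We keep (A4) and estimate the sum of the $\mathbf w_r$ in (A3) more carefully. Put

$$\alpha^2=\frac1l\Big(\frac{\sigma_L^2}K+\sigma_G^2\Big),\qquad \beta^2=\frac1{nl}\Big(\frac{\sigma_L^2}K+\theta\sigma_G^2\Big)\le\alpha^2 .$$

Within one round, $\boldsymbol\delta=\nabla f_r(\mathbf x)-\mathbf g$ does not depend on $r$. It satisfies $\|\boldsymbol\delta\|_E^2\le\sigma_G^2$ and $\|P\boldsymbol\delta\|_E^2\le\theta\sigma_G^2/n$. Indeed, its entries sum to zero under full participation, and they are independent and centred under partial participation.

The sum of the $\mathbf w_r$ over the first $k\le K$ steps of that round is $\mathbf W=k\boldsymbol\delta+\sum_r\boldsymbol\epsilon_r$. By Assumption 2, the individual noise vectors are uncorrelated with one another and with $\boldsymbol\delta$. Therefore

$$\|\mathbf W\|_E^2\le K^2l\alpha^2,\qquad \|P\mathbf W\|_E^2\le K^2l\beta^2 .$$

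Now $\sum_{r<s}P_{r,s}\mathbf w_r$ has at most $l$ summands: one $P\mathbf W$ for each completed round, and possibly one $\mathbf W$ for the current round. These summands are orthogonal. At the start of any round, the earlier ones are known constant tuples, while that round's $P\mathbf W$ has conditional mean zero. The sum thus has norm at most $N\alpha$. For $s=N$ all rounds are complete, and its norm is at most $N\beta$. Consequently,

$$\|\mathbf y_s-\mathbf x\|_E\le h(\rho+\alpha),\qquad \|\mathbf y_N-\mathbf x\|_E\le h(\rho+\beta).$$

Since $2a\rho\beta\le\rho^2/3+3a^2\beta^2$, the last two terms of (A4) total at most

$$a^2(\rho+\alpha)^2+a(\rho+\beta)^2\le\big(2a^2+a+\tfrac13\big)\rho^2+a\beta^2+5a^2\alpha^2 .$$

The coefficient of $\rho^2$ is at most $8/9$, so the right side of (A4) is at most $-\|\mathbf g\|^2+a\beta^2+5a^2\alpha^2$. Telescoping as before, with $a=lb$, gives (4). ∎

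**Proof of Corollary 2.** We have $\Psi+4l^2b^2V\ge(5+4l^2)b^2(\sigma_L^2/K+\sigma_G^2)$ and $5+4l^2\ge5l$. So (4) implies (5) once the last term of (5) is known to be nonnegative.

That term is zero for $l=1$. For $l\ge2$ we have $b\le1/32$, $lb\le1/16$ and $\kappa\le3/2$. These give $\Gamma'\le3b$ and $A\le2^{1.15}$. Hence $\Gamma'\lambda_2\le3b\,lA^{l-1}\le3/8<1$. ∎

**Remark A1** (auxiliary parameters). Suppose that Assumptions 1–3 hold for the joint variable $(\mathbf x_C,\mathbf x_A)$, where $\mathbf x_A$ is the auxiliary model. In [1, Algorithm 1], $\mathbf x_A$ is frozen during the first step of a server round. Let $\Pi$ be the projection onto the client coordinates, and in such a period replace $\mathbf u_0=\mathbf g$ and $\mathbf w_0$ by $\Pi\mathbf g$ and $\Pi\mathbf w_0$. The last two statements of (A2) still hold, as does (A3). Moreover, $2\langle\mathbf g,\mathbf u_0\rangle_E=\|\Pi\mathbf g\|^2+\|\mathbf u_0\|_E^2$. So (A4) and (A5) hold with $\|\Pi\mathbf g\|^2$ in place of $\|\mathbf g\|^2$, and (2) holds for the partial gradient with respect to $\mathbf x_C$.

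### Appendix A.2. Server-Side Model Convergence

**Proof of Theorem 3.** Consider the pass from $\mathbf x=\mathbf x_S^t$ to $\mathbf x_S^{t+l}$, conditioned on the history before its list is drawn. Use the notation of Appendix A.1 with $F=F^s$, tuples of length one, step size $\mu$, $N=n$ and $h=\mu n$. Thus $a=Ln\mu\le1/6$.

The pass either visits every client once or draws each client uniformly, so (A2) holds. Therefore (A3)–(A5) hold as well. This time we keep the term in $\rho$. By (A2) and (A3),

$$\|\mathbf g\|\le\frac1N\sum_{s<N}\big(\|\mathbf u_s\|_E+\|\mathbf u_s-\mathbf g\|_E\big)\le(1+a)\rho+a\sigma .$$

Cauchy–Schwarz gives $\|\mathbf g\|^2\le(1+2a)\big((1+a)\rho^2+a\sigma^2\big)$. Multiply by $1-6a\ge0$, and use $(1-6a)(1+2a)(1+a)\le1-3a$ and $(1-6a)(1+2a)\le1$. This gives

$$(1-6a)\|\mathbf g\|^2\le(1-3a)\rho^2+a\sigma^2 .$$

The right side of (A5) is therefore at most $-2(1-3a)\|\mathbf g\|^2+4a\sigma^2$. Telescoping, with $h|\mathcal T|\ge\mu nT/l$, proves (6). ∎

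**Proof of Corollary 3.** Substitute $1-3Ln\mu\ge1-\frac3{8n}\ge\frac{2n-3}{2n}$ into (6). ∎

### Appendix A.3. The Printed Statements in [1]

These examples justify the readings adopted in Section 4. They are not used in the proofs. All have exact gradients, so $\sigma_L$ may be arbitrarily small. When the clients are identical, so may $\sigma_G$.

1. **Reference value.** In [1], $\bar{\mathbf x}_C^*$ is defined as the iterate with the smallest gradient, but its loss is used as a lower bound when telescoping. With the literal definition and $T=l=1$, the first term of (3) vanishes. The bound then fails for identical clients started at any non-stationary point.

2. **Smoothness.** Assumption 1 of [1] displays only the averaged loss, while step $(a_4)$ there applies it to each client. The latter is necessary. Take $m=K=2$, $l=1$, $\bar x_C^0=1$ and losses $x^2/2\pm H(x)$. Choose $H'$ continuous, with $|H'|\le2$, $H'(1)=2$ and $H'(1+\mu_L)=-H'(1-3\mu_L)=2-\mu_L$. The four gradients in a round are $3$, $-1-2\mu_L$, $-1$ and $-1+2\mu_L$, and they sum to zero. The global gradient thus stays equal to $1$. With $L=1$ and $\sigma_G=2$, however, the right side of (3) tends to zero as $T\to\infty$ and then $\mu_L\to0$.

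3. **The denominator in (3).** The learning-rate condition alone does not force $\Gamma\lambda_2<1$. For $l=K=1$ and $b=1/8$, we get $\Gamma\lambda_2=77/64$.

4. **Server-side statements.** Take $F_i^s(x)=x^2/2$, $x_S^0=1$ and $l=1$, and let the variance constants tend to zero.
   - Theorem 3 of [1] allows $\mu\le1/(2L)$, whereas its appendix version requires $\mu\le1/(8Lm^2)$. With $\mu=1/2$, $m=3$ and $T=1$, the former would give $1\le2/3$.
   - Theorem 4 of [1] has leading term $l\Delta_S/(\mu(m-2)T)$ regardless of $n$. With $n=1$, $m=7$, $\mu=1/(8m^2)$ and $T=2m^2$, this equals $2/5$. Every squared gradient is nevertheless at least $(1-\mu)^{2T}\ge1/2$.
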